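# THE RETURN OF REJECTED PARAMETERS IN CONTROLLED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite controlled Markov chain has transition probabilities depending on an unknown parameter in $R^d$. We ask whether the choice of controls alone can bring back a parameter value which the data have rejected, and how long this takes. Suppose that the parameter enters through a linear index, analytic in the control, which moves each row of the transition matrix along a line, and that every state has an uninformative control. Then the fastest growth of the maximized log-likelihood ratio that a control law can produce is $\frac{\rho}{2}\ln n+O(\ln\ln n)$. The integer $\rho$ is the Dilworth truncation rank of the subspaces spanned by the regressors. It also gives the exact exponential order of the return time for an explicit open set of values. If the transition probabilities are strongly log-concave in the index and the parameter set is convex, then the maximum likelihood estimate can be made to return to values rejected at an exponential rate if and only if $\rho\ge1$. This disproves a theorem stated by Borkar and Varaiya for arbitrary control laws. The main tool is a control law under which the true chain is exactly a mixture of wrong ones.

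## 1. INTRODUCTION

Let $\{x_n,n\ge0\}$ be a controlled Markov chain with a fixed initial state, given by

(i) a finite state space $S$,

(ii) a compact metric space $Z(i)$ of controls for each state $i$,

(iii) a compact parameter set $A\subset R^d$, containing the true value $\alpha_0$,

(iv) transition probabilities $p(i,j;z,\alpha)$.

Two assumptions are always in force. Three more are added in Sections 3 and 4.

**A1** $p$ is continuous in $(z,\alpha)$, and Lipschitz in $\alpha$ uniformly in $z$.

**A2** There are a strongly connected directed graph on $S$ and $\bar\varepsilon>0$ such that $p(i,j;z,\alpha)\ge\bar\varepsilon$ if $(i,j)$ is an edge, and $p(i,j;z,\alpha)=0$ otherwise.

A *control law* chooses $z_n\in Z(x_n)$ as a function of $x_0,\dots,x_n$. These variables generate $\mathcal F_n$. Given the law, each $\alpha$ defines a measure $P^\alpha$ on paths. We write $P=P^{\alpha_0}$, and "a.s." refers to $P$ unless another measure is named. Put

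$$\Lambda_n(\alpha)=\prod_{t<n}\frac{p(x_t,x_{t+1};z_t,\alpha)}{p(x_t,x_{t+1};z_t,\alpha_0)},\qquad L_n(\alpha)=\ln\Lambda_n(\alpha).$$

The maximum likelihood estimate (MLE) $\alpha_n$ maximizes $L_n$ over $A$, ties being broken by a fixed rule. A limit point of $\{\alpha_n\}$ is *frequent* if each of its neighborhoods is visited on a set of times of positive upper density.

Borkar and Varaiya [1] studied these objects without the identifiability condition of Mandl [2]. They showed that $L_n(\alpha_n)=o(n)$ under every control law. Their Theorem 3.1 asserts further that, a.s.,

$$n^{-1}L_n(\tilde\alpha)\to0\quad\text{for every limit point }\tilde\alpha\text{ of }\{\alpha_n\}.\tag{1.1}$$

In words, the estimate does not keep returning to a value which the data reject at an exponential rate. They also call a parameter set *adequate* if the event that $\Lambda_n(\alpha)\to0$ for all its members is null.

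Our question is how final a rejection really is. Can a controller who chooses only the inputs undo it, and how fast? The answer has three parts.

(i) A set of wrong parameters can be adequate although each member is rejected a.s. Under the conditions of Section 2, a suitable law makes $P$ exactly a mixture of measures $P^\alpha$, all of them singular to $P$.

(ii) For the analytic index models of Section 3, with an uninformative control in each state, the largest attainable growth of $L_n(\alpha_n)$ is $\frac\rho2\ln n+O(\ln\ln n)$. The integer $\rho$ is a minimum over partitions, given in (3.2).

(iii) For these models, under a concavity assumption, (1.1) holds for all control laws if and only if $\rho=0$. They satisfy the hypotheses of [1, Theorem 3.1], so that theorem is false as stated.

The closest earlier work concerns least squares. Lai and Wei [3] proved that the analog of $L_n(\alpha_n)$ is $O(\ln n)$ for bounded regressors, and gave an example of inconsistency with diverging information. Sharper upper bounds appear in [4,5,6]. That of Janz [6] gives, in our normalization, the coefficient $(d-1)/2$. Lower bounds appear in [5,7,8,9], and the device of choosing regressors orthogonal to the current estimate is used, for instance, in [9]. These results do not determine the constant for a given set of regressors, as (ii) does.

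Least squares estimates converge for Lebesgue almost every true value under Gaussian noise [10,11], and exceptional values exist [12]. Jin [13] has shown that a Bayesian posterior can cycle in a correctly specified model. His mechanism is the unequal prior volume near different best-fitting parameters, whereas (iii) concerns the likelihood itself.

The idea of choosing inputs from the posterior so that the outputs have a prescribed law comes from feedback coding [14,15]. It is also close to defensive forecasting [16]. The combinatorial quantity $\rho$ is classical [17,18].

Our setting is narrower than that of [1] in that $S$ is finite and $A$ is finite dimensional. Section 2 constructs the mixtures. Section 3 finds the growth rate, and Section 4 treats the return of rejected values. Section 5 says what remains open.

## 2. IMITATION OF WRONG MODELS

Below, $c,C$ are positive constants whose values may change. Let $p_t(\alpha)$ be the vector $p(x_t,\cdot\,;z_t,\alpha)$, and put

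$$D_n(\alpha,\beta)=\sum_{t<n}|p_t(\alpha)-p_t(\beta)|^2 .$$

**Lemma 2.1** For every control law, $\alpha\in A$ and $n\ge2$, the following hold with $P^\alpha$-probability at least $1-Cn^{-2}$. The constants do not depend on the law or on $\alpha$.

(i) Every state is visited at least $cn$ times before time $n$.

(ii) $L_n(\beta)-L_n(\alpha)\le C\ln n-\frac14D_n(\alpha,\beta)$ for all $\beta\in A$.

Part (ii) remains true if the sums defining $L_n$ and $D_n$ are restricted to the times at which $(x_t,z_t)$ lies in a given set.

*Proof* By A2, a given state is visited in any $|S|$ consecutive steps with conditional probability at least $\bar\varepsilon^{|S|}$. Azuma's inequality gives (i).

Probability vectors satisfy $\sum_j\sqrt{p_jp'_j}\le1-\frac18|p-p'|^2$. Hence

$$\exp\{\tfrac12[L_n(\beta)-L_n(\alpha)]+\tfrac18D_n(\alpha,\beta)\}$$

is a $P^\alpha$-supermartingale, with or without the restriction. Apply Markov's inequality at level $n^{d+2}$ to the $O(n^d)$ points of a $1/n$-net of $A$. Moving $\beta$ by $1/n$ changes $L_n$ and $D_n$ by at most $C$, and (ii) follows. ∎

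**Definition 2.1** Let $\Gamma\subset A$ be compact. A set $Y\subset Z(i)$ *conceals* $\Gamma$ at $i$ if for every probability $\mu$ on $\Gamma$ there is $z\in Y$ with

$$\int p(i,\cdot\,;z,\alpha)\,\mu(d\alpha)=p(i,\cdot\,;z,\alpha_0).\tag{2.1}$$

**Lemma 2.2** Put $\Delta(z,\alpha)=p(i,\cdot\,;z,\alpha)-p(i,\cdot\,;z,\alpha_0)$.

(i) Suppose $Y$ is connected and $\Delta(z,\alpha)=f(z,\alpha)g$, with $f$ a continuous scalar function and $g$ a fixed vector. If $Y$ contains $z^-,z^+$ with $f(z^-,\alpha)\le0\le f(z^+,\alpha)$ on $\Gamma$, then $Y$ conceals $\Gamma$.

(ii) Suppose $z^*$ is interior to $Z(i)\subset R^m$ and $\Delta(z^*,\alpha^*)=0$. Suppose also that $\partial_z\Delta(z^*,\alpha^*)$ exists and maps onto the zero-sum vectors supported on the successors of $i$. Then every neighborhood of $z^*$ conceals some neighborhood of $\alpha^*$.

*Proof* Part (i) is the intermediate value theorem. For (ii), restrict $z-z^*$ to a subspace on which the derivative is an isomorphism $J$. On a small closed ball of radius $\delta$ about $z^*$ we have $|z-z^*-J^{-1}\Delta(z,\alpha)|\le\delta$ for all $\alpha$ near $\alpha^*$. So $z\mapsto z-J^{-1}\int\Delta(z,\alpha)\mu(d\alpha)$ maps the ball into itself, and Brouwer's theorem gives (2.1). ∎

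**Definition 2.2** A *concealing system* for $\Gamma$ is a finite list of pairs $(i_a,Y_a)$, in which every state occurs, such that $Y_a$ conceals $\Gamma$ at $i_a$. It is *separating* if there is $c>0$ such that for all $\alpha,\beta\in\Gamma$ some $a$ satisfies

$$|p(i_a,\cdot\,;z,\alpha)-p(i_a,\cdot\,;z,\beta)|\ge c|\alpha-\beta|\quad\text{for all }z\in Y_a .$$

Given a concealing system and a probability $\pi$ on $\Gamma$, the *imitating law* operates as follows. At successive visits to a state it takes the sets $Y_a$ of that state in cyclic order. It chooses $z_n$ in the current set so that (2.1) holds for $\mu(d\alpha)=\Lambda_n(\alpha)\pi(d\alpha)$.

**Theorem 2.1** The imitating law is well defined, and under it $P=\int P^\alpha\,\pi(d\alpha)$.

*Proof* If $\int\Lambda_n\,d\pi=1$, then $\mu$ is a probability and $z_n$ exists. By (2.1), $\int\Lambda_{n+1}\,d\pi=1$ for every possible $x_{n+1}$. By induction the two measures agree on every $\mathcal F_n$. ∎

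We may therefore study $P$ through the joint law $Q(d\alpha,d\omega)=\pi(d\alpha)P^\alpha(d\omega)$, whose path marginal is $P$. On $\sigma(\alpha)\vee\mathcal F_n$, the density of $Q$ with respect to $\pi\times P$ is $\Lambda_n(\alpha)$.

**Theorem 2.2** Suppose $\alpha_0\notin\Gamma$, the system is separating, and $\pi$ gives mass at most $C\varepsilon^r$ to every ball of radius $\varepsilon$, where $r>0$. Under the imitating law there is a $\Gamma$-valued function $\theta$ of the path such that

(i) the MLE over $\Gamma$ converges a.s. to $\theta$, and $\theta$ has distribution $\pi$;

(ii) the measures $P^\alpha$, $\alpha\in\Gamma\cup\{\alpha_0\}$, are pairwise singular, so $\Lambda_n(\alpha)\to0$ a.s. for each fixed $\alpha\in\Gamma$;

(iii) a.s., $L_n(\theta)\ge\frac r2\ln n-C\ln\ln n$ for all large $n$.

*Proof* Let $\beta_n$ be the MLE over $\Gamma$. For large $n$, separation and the event in Lemma 2.1(i) give $D_n(\alpha,\beta)\ge cn|\alpha-\beta|^2$ on $\Gamma$. By Lemma 2.1(ii), with $\varepsilon_n=C(\ln n/n)^{1/2}$,

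$$P^\alpha\{|\beta_n-\alpha|>\varepsilon_n\}\le Cn^{-2},\qquad\alpha\in\Gamma.\tag{2.2}$$

Let $\theta=\lim\beta_n$ where the limit exists, and let $\theta$ be a fixed point of $\Gamma$ elsewhere. Then $\beta_n\to\theta=\alpha$ $P^\alpha$-a.s., and Theorem 2.1 gives (i). Since $\pi$ has no atoms, $P\{\theta=\alpha\}=0$. This gives (ii).

For (iii), let $M_n=n^{r/2}(\ln n)^{-r/2-2}$. From the density of $Q$,

$$Q\{|\alpha-\beta_n|\le\varepsilon_n,\ \Lambda_n(\alpha)\le M_n\}\le CM_n\varepsilon_n^r\le C(\ln n)^{-2}.$$

Also $1/\Lambda_n(\alpha)$ is a positive $Q$-martingale, so the maximal inequality gives

$$Q\{\inf_{m\ge n}\Lambda_m(\alpha)<\Lambda_n(\alpha)(\ln n)^{-2}\}\le(\ln n)^{-2}.$$

These two bounds and (2.2) are summable along $n=2^l$. By the Borel–Cantelli lemma, (iii) holds $Q$-a.s. with $\alpha$ in place of $\theta$. Finally $\alpha=\theta$ $Q$-a.s., and the path marginal of $Q$ is $P$. ∎

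**Corollary 2.1** In the setting of Theorem 2.2, $\Gamma$ is adequate and none of its countable subsets is. No estimator is consistent at every point of $\Gamma\cup\{\alpha_0\}$.

*Proof* The first claim follows from (ii) and (iii). By Theorem 2.1, an estimator consistent on $\Gamma$ approaches $\Gamma$ in $P$-probability. ∎

For an example, let $S=\{0,1\}$, $Z(i)=[-1,1]$, $\alpha=(a,b)$ and $p(i,1;z,\alpha)=\frac12+a+bz$. Take $\alpha_0=0$, $\Gamma=[-\frac18,\frac18]\times\{\frac14\}$ and $\pi$ uniform. The imitating law is $z_n=-4\int a\Lambda_n\,d\pi$. This is an ordinary Bayesian regulator with target $\frac12$, attached to a plant on which it has no effect. It sees exactly the statistics it expects.

## 3. GROWTH OF THE LIKELIHOOD RATIO

From here on we assume the following.

**A3** $\alpha_0$ is interior to $A$, and

$$p(i,j;z,\alpha)=q(i,j)+g(i,j)\,F\big(h(i,z)+\langle\phi(i,z),\alpha\rangle\big),$$

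where $g(i,\cdot)\ne0$, $h$ is continuous, and $F$ is $C^2$ with $F'>0$. Each $Z(i)$ is a finite disjoint union of compact Euclidean boxes, single points being allowed. The *regressor* $\phi(i,\cdot)$ is real analytic on each box.

This covers birth and death chains with logistic, probit or linear response, and controlled mixtures of two known kernels. With $\phi_t=\phi(x_t,z_t)$, the mean value theorem gives

$$c|\langle\phi_t,\alpha-\beta\rangle|\le|p_t(\alpha)-p_t(\beta)|\le C|\langle\phi_t,\alpha-\beta\rangle|.\tag{3.1}$$

Our constructions also use

**A4** Every state $i$ has an *idle* control, that is, one with $\phi(i,z)=0$.

An idle control conceals every set.

A *piece* $e$ is a state together with one of its boxes on which $\phi$ is not identically zero. Let $V_e$ be the span of the regressors of $e$. For a set $B$ of pieces let $V_B=\sum_{e\in B}V_e$. Define

$$\rho=\min_{\mathcal P}\sum_{B\in\mathcal P}(\dim V_B-1),\tag{3.2}$$

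where $\mathcal P$ runs over the partitions of the set of all pieces. This is the rank of the Dilworth truncation of $\{V_e\}$ [18].

**Theorem 3.1** Assume A1–A3.

(i) There is $C$ such that, for every control law and $n_0\ge3$,

$$P\{L_n(\alpha_n)>\tfrac\rho2\ln n+C\ln\ln n\text{ for some }n\ge n_0\}\le C/\ln n_0 .$$

(ii) If A4 holds, there is a control law under which $L_n(\alpha_n)=\frac\rho2\ln n+O(\ln\ln n)$ a.s.

Note that $\rho=0$ exactly when every $V_e$ is a line, as happens for finite control sets. A single scalar control with $\phi=(z,z^2,\dots,z^d)$ already gives $\rho=d-1$. Intermediate partitions matter too. Three distinct planes in a three dimensional space, together with a complementary plane in $R^5$, give $\rho=3$, while the coarsest and finest partitions both give 4.

We begin with the upper bound. Let $L^B_n$ be the part of $L_n$ contributed by the times at which a piece in $B$ is used.

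**Lemma 3.1** Let $k=\dim V_B$. The bound of Theorem 3.1(i) holds for $\max_\alpha L_n^B(\alpha)$, with $k-1$ in place of $\rho$.

*Proof* Let $\|v\|_n^2=\sum\langle\phi_t,v\rangle^2$, summed over the times $t<n$ at which $B$ is used. Thus $\|v\|_n\le C\sqrt n\,|v|$. By Lemma 2.1(ii) and (3.1), outside an event of probability $Cn^{-2}$,

$$L^B_n(\alpha)\ge0\quad\text{implies}\quad\|\alpha-\alpha_0\|_n^2\le C\ln n.\tag{3.3}$$

We claim that, outside another such event, for all $\alpha,\beta\in A$ and $\delta=\|\alpha-\beta\|_n$,

$$L^B_n(\alpha)-L^B_n(\beta)\le C\big(1+\delta^2\ln n+\delta\|\beta-\alpha_0\|_n\big).\tag{3.4}$$

Indeed, the increment of the left side at time $t$ is at most $C|\langle\phi_t,\alpha-\beta\rangle|$ in absolute value. Since $\ln u\le u-1$, its conditional mean is at most

$$\sum_j\frac{[p_t(\alpha_0)-p_t(\beta)]_j\,[p_t(\alpha)-p_t(\beta)]_j}{p_t(\beta)_j}\le C|\langle\phi_t,\beta-\alpha_0\rangle\langle\phi_t,\alpha-\beta\rangle|,$$

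where $j$ runs over the successors of $x_t$. These means sum to at most $C\delta\|\beta-\alpha_0\|_n$.

If $M_n$ is the sum of the centered increments, Hoeffding's lemma gives $E\exp(\lambda M_n-C\lambda^2\delta^2)\le1$. Taking $\lambda=\ln n$, we get $M_n\le C\delta^2\ln n+2d+2$ except with probability $n^{-2d-2}$. A union bound proves (3.4) for pairs in a $1/n$-net. Passing to arbitrary pairs changes the left side by $O(1)$ and the norms by $O(n^{-1/2})$. This proves the claim.

Now fix a large $N=2^l$. Let $\eta(\alpha)$ be the orthogonal projection of $\alpha-\alpha_0$ on $V_B$. Divide $\eta(A)$ into cells. One cell is $\{|v|\le1/N\}$. In each other cell, $|v|$ varies by a factor of at most $1+1/\ln N$, and $v/|v|$ stays in a set of diameter at most $(N\ln N)^{-1/2}$. This can be done with

$$R_N\le C(\ln N)^2(N\ln N)^{(k-1)/2}$$

cells. For each cell choose a representative $\beta\in A$ with $\eta(\beta)$ in the cell.

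Let $N/2<n\le N$, suppose $L^B_n(\alpha)\ge0$, and let $\beta$ represent the cell of $\eta(\alpha)$. Outside the central cell write $\eta(\alpha)=su$ and $\eta(\beta)=s'u'$ with unit vectors $u,u'$. Then

$$\eta(\alpha)-\eta(\beta)=(1-s'/s)\,\eta(\alpha)+s'(u-u').$$

By (3.3), both terms have $\|\cdot\|_n$ at most $C(\ln N)^{-1/2}$. So $\delta\le C(\ln N)^{-1/2}$, and this is immediate in the central cell. Now (3.3) and (3.4) give $L^B_n(\alpha)\le L^B_n(\beta)+C$.

Each $\exp L^B_n(\beta)$ is a positive martingale of mean one. Hence, except with probability $(\ln N)^{-2}$, every representative satisfies

$$\sup_nL^B_n(\beta)\le\ln R_N+2\ln\ln N .$$

Summing the exceptional probabilities over $n\ge n_0$ and over $2^l\ge n_0$ completes the proof. ∎

**Definition 3.1** Let $\alpha$ be interior to $A$. A *simple zero* of $\alpha$ is an interior point $z$ of a piece at which $\langle\phi(i,z),\alpha-\alpha_0\rangle$ vanishes and has nonzero gradient in $z$. We say that $\alpha$ *has rank $r$* if it has $r$ simple zeros with linearly independent regressors.

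By the implicit function theorem, the values having rank $r$ form an open set.

**Lemma 3.2** There are values of rank $\rho$. For each piece $e$, there are values with $\dim V_e-1$ simple zeros in $e$ whose regressors are independent.

*Proof* The second claim is the first applied to the single piece $e$. For the first, assume $\rho\ge1$ and put $f(B)=\dim V_B-1$. Choose integers $n_e\ge0$ such that

$$n(B):=\sum_{e\in B}n_e\le f(B)\quad\text{for all nonempty }B,\tag{3.5}$$

and such that no $n_e$ can be increased. Call $B$ tight if equality holds. Every piece lies in a tight set.

We use the standard uncrossing argument [17]. If tight sets $B,B'$ intersect, then

$$n(B\cup B')\ge f(B)+f(B')-f(B\cap B')\ge f(B\cup B'),$$

so their union is tight. The maximal tight sets therefore form a partition, and $\sum n_e\ge\rho$. The reverse inequality follows from (3.5).

List the pieces as $e_1,\dots,e_\rho$, with $e$ repeated $n_e$ times, and let $\phi_a$ be the regressor on $e_a$. Rado's theorem [19] states that finitely many sets of vectors have linearly independent representatives if every $m$ of the sets span at least $m$ dimensions. By (3.5), this condition holds for the regressor sets in our list, even after any one $e_a$ is listed once more.

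So for each $a$ there are points $z_b$, $b\ne a$, with independent regressors, modulo whose span the values of $\phi_a$ span at least two dimensions. Suppose that in this quotient $\phi_a$ were everywhere parallel to its partial derivatives. It would then have constant direction on an open set, and by analyticity it would stay in a line. This is a contradiction.

Thus for each $a$ the following condition holds at some $(z_1,\dots,z_\rho)$: the vectors $\phi_b(z_b)$ are independent, and some partial derivative of $\phi_a$ at $z_a$ lies outside their span $W$. The condition says that a certain sum of squared minors, analytic on the product of the boxes, is nonzero. Hence all $\rho$ conditions hold together at some interior point.

A real vector space is not a finite union of proper subspaces. So some $v\in W^\perp$ is orthogonal to none of the $\rho$ derivatives just found. For small $s>0$, the value $\alpha_0+sv$ has rank $\rho$. ∎

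**Lemma 3.3** Let $(i_a,z_a)$, $a=1,\dots,r$, with $r\ge1$, be simple zeros of $\alpha^*$ whose regressors form a basis of $W$. There are segments $Y_a\ni z_a$ and a closed ball $O^*\subset A\setminus\{\alpha_0\}$ about $\alpha^*$ such that

(i) each $Y_a$ conceals $O^*$;

(ii) for each $w\in W$ there is $a$ with $|\langle\phi(i_a,z),w\rangle|\ge c|w|$ on $Y_a$.

*Proof* We have $\max_a|\langle\phi(i_a,z_a),w\rangle|\ge2c|w|$ on $W$, so (ii) holds for short segments. Take $Y_a$ centered at $z_a$, in a direction of nonzero derivative. Then $\langle\phi(i_a,z),\alpha-\alpha_0\rangle$ has strictly opposite signs at its ends for $\alpha=\alpha^*$, and hence for $\alpha$ in a small ball. Since $F$ is increasing, Lemma 2.2(i) gives (i). ∎

*Proof of Theorem 3.1* For a minimizing partition, $L_n(\alpha_n)\le\sum_B\max_\alpha L^B_n(\alpha)$. So (i) follows from Lemma 3.1.

Since $L_n(\alpha_n)\ge0$, this also proves (ii) when $\rho=0$. Otherwise apply Lemma 3.3 to a value $\alpha^*$ of rank $\rho$, and let $\Gamma=O^*\cap(\alpha^*+W)$. The segments and the idle controls form a concealing system for $\Gamma$, which is separating by (3.1). Theorem 2.2, with $\pi$ uniform on $\Gamma$ and $r=\rho$, gives a.s., for all large $n$,

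$$L_n(\alpha_n)\ge L_n(\theta)\ge\tfrac\rho2\ln n-C\ln\ln n .\qquad∎$$

## 4. RETURN OF REJECTED VALUES

Assume A1–A4 in this section. We first find how long a rejection lasts.

Suppose a stationary law $z_t=\zeta(x_t)$ is used for $m$ steps. The empirical frequencies of the finitely many transitions converge. Hence a.s. $m^{-1}L_m(\alpha)\to-K(\alpha)$ uniformly in $\alpha$, for a continuous nonrandom function $K\ge0$. For $O\subset A$, put $K_O=\inf_OK$, and let $T_m$ be the first $n\ge m$ with $\sup_OL_n\ge0$.

**Theorem 4.1** Let $\rho\ge1$, let $O$ be a nonempty open set of values of rank $\rho$ with $K_O>0$, and let $\delta>0$. As $m\to\infty$,

(i) however the law is continued after time $m$, $P\{\ln T_m\le(2K_O/\rho-\delta)m\}\to0$;

(ii) for a suitable continuation, $P\{\ln T_m\le(2K_O/\rho+\delta)m\}\to1$.

*Proof* (i) We may suppose $\delta<2K_O/\rho$. For $n-m\le\sqrt m$ we have $L_n-L_m\le C\sqrt m$. For larger $n$, apply Theorem 3.1(i) to the chain started at time $m$. With probability tending to one,

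$$\max_A(L_n-L_m)\le(K_O-\rho\delta/2)m+o(m)$$

whenever $n\ge m$ and $\ln n\le(2K_O/\rho-\delta)m$. Since $\sup_OL_m=-K_Om+o(m)$, the claim follows.

(ii) Choose the disc $\Gamma$ in the proof of Theorem 3.1 so that $\Gamma\subset O$ and $K<K_O+\rho\delta/4$ on $\Gamma$. Start its imitating law afresh at time $m$. There are only finitely many possible starting states. By Theorem 2.2(iii), at $n=\lfloor\exp((2K_O/\rho+\delta)m)\rfloor$ we have

$$L_n(\theta)-L_m(\theta)\ge(K_O+\rho\delta/2)m-o(m)$$

with probability tending to one. Hence $L_n(\theta)>0$ with probability tending to one. ∎

Theorem 4.1 compares $O$ only with $\alpha_0$. To locate the maximizer over all of $A$ we add

**A5** $A$ is convex. For each edge $(i,j)$, the function $\ln[q(i,j)+g(i,j)F(u)]$ has strictly negative second derivative at every value $u$ taken by the argument of $F$ in state $i$.

The second condition holds, for example, if each state has two successors and the response is logistic, probit or linear.

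Fix a piece $e$ with $k=\dim V_e\ge2$, if there is one, and let $\Pi$ be the orthogonal projection on $V_e$. Call $\alpha^*$ a *target* if it has $k-1$ simple zeros in $e$ with independent regressors. By Lemma 3.2 the targets form a nonempty open set. Every target has $\Pi\alpha^*\ne\Pi\alpha_0$.

**Lemma 4.1** Assume A5, and let $O$ be a neighborhood of a target. After any finite history, the law can be continued so that $\Pi\alpha_n$ converges a.s. to a point of $\Pi O$.

*Proof* Condition on the history, of length $m$. Apply Lemma 3.3 to the $k-1$ zeros, taking $O^*\subset O$ so small that it consists of targets. Start afresh the imitating law for the segments and the idle controls, with $\pi$ uniform on the whole ball $O^*$. Let $Q$ be the associated joint law, and put

$$\|v\|_n^2=\sum_{m\le t<n}\langle\phi_t,v\rangle^2=\|\Pi v\|_n^2,\qquad\lambda_n=\min\{\|v\|_n^2:v\in V_e,\ |v|=1\}.$$

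We first show that $\lambda_n\to\infty$. Let $U$ be the subspace of those $v\in V_e$ with $\|v\|_n^2=o(n)$. By Lemmas 2.1(i) and 3.3(ii), $U\cap W=\{0\}$ a.s., so $\dim U\le1$.

Under $Q$, the positive martingale $\Lambda_m(\alpha)/\Lambda_n(\alpha)$ converges, so $L_n(\alpha)$ is bounded below. Lemma 2.1(ii), applied at $\alpha_0$, holds for all large $n$ a.s., hence $Q$-a.s. Together these give $\|\alpha-\alpha_0\|_n^2=O(\ln n)$. Therefore

$$\Pi(\alpha-\alpha_0)\text{ spans }U\qquad Q\text{-a.s.}\tag{4.1}$$

For a fixed path, the values $\alpha$ satisfying (4.1) lie in a proper affine subspace, because $k\ge2$. So $Q$ is singular to $\pi\times P$. Its density $\Lambda_n(\alpha)/\Lambda_m(\alpha)$ consequently tends to infinity $Q$-a.s.

Under $Q$, the increments of $L_n(\alpha)$ have conditional means and variances $O(\langle\phi_t,\alpha-\alpha_0\rangle^2)$. Thus $L_n(\alpha)$ converges on the event that $\|\alpha-\alpha_0\|_n$ is bounded, and this event must be null. By (4.1) and the definition of $U$, $\|v\|_n\to\infty$ for every nonzero $v\in V_e$. Monotonicity in $n$ and compactness of the unit sphere give $\lambda_n\to\infty$.

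We finish by Bayesian embedding, as in [10,11]. Keep the control law, and let $Q'$ be the joint law when $\alpha$ has density proportional to $\Lambda_m$ on all of $A$. Then $Q\ll Q'$. Under $Q'$, the conditional density of $\alpha$ given $\mathcal F_n$ is proportional to $\Lambda_n$. By A5 and the first order condition at $\alpha_n$,

$$\langle\alpha-\alpha_n,\nabla L_n(\alpha)\rangle\le-c\|\alpha-\alpha_n\|_n^2 .$$

Since $A$ is convex, the field $(\alpha-\alpha_n)\Lambda_n(\alpha)$ has nonnegative outward flux through its boundary. The divergence theorem now gives $c\,E'\{\|\alpha-\alpha_n\|_n^2\,|\,\mathcal F_n\}\le d$. Hence, when $\lambda_n>0$,

$$E'\{|\Pi\alpha-\Pi\alpha_n|^2\,|\,\mathcal F_n\}\le d/(c\lambda_n).$$

On $\{\lambda_n\to\infty\}$, both the conditional variance of $\Pi\alpha$ and $\Pi\alpha_n-E'\{\Pi\alpha\,|\,\mathcal F_n\}$ therefore tend to zero. By martingale convergence, $\Pi\alpha_n\to\Pi\alpha$ $Q'$-a.s. on this event. So $\Pi\alpha_n$ converges to a point of $\Pi O^*$ $Q$-a.s., and hence a.s. ∎

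**Theorem 4.2** Assume A1–A5.

(i) If $\rho=0$, then under every law, a.s., $L_n(\tilde\alpha)$ is bounded for every limit point $\tilde\alpha$ of $\{\alpha_n\}$. In particular (1.1) holds.

(ii) If $\rho\ge1$, there is a law under which, a.s., both of the following hold:

(a) $\liminf n^{-1}L_n(\alpha)<0$ for every $\alpha$ with $\Pi\alpha\ne\Pi\alpha_0$;

(b) for every target $\alpha^*$, the sequence $\{\alpha_n\}$ has a frequent limit point $\tilde\alpha$ with $\Pi\tilde\alpha=\Pi\alpha^*$.

Thus (1.1) fails a.s., even for frequent limit points.

*Proof* (i) Let the unit vector $\psi_e$ span $V_e$. Then

$$L_n(\alpha)=\sum_ef_{e,n}(\langle\psi_e,\alpha-\alpha_0\rangle),\qquad f_{e,n}(0)=0 .$$

Let $I_{e,n}$ be the sum of $|\phi_t|^2$ over the uses of $e$ before $n$. By A5, $-CI_{e,n}\le f''_{e,n}\le-cI_{e,n}$. Also $f'_{e,n}(0)$ is a martingale with predictable variation at most $CI_{e,n}$. So a.s. it is bounded if $I_{e,\infty}<\infty$, and is $o(I_{e,n})$ otherwise.

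Let $\alpha_n\to\tilde\alpha=\alpha_0+v$ along a subsequence. Then $\alpha_n-v\to\alpha_0$, so eventually $\alpha_n-v\in A$. The first order condition at $\alpha_n$ gives

$$\sum_e\langle\psi_e,v\rangle f'_{e,n}(\langle\psi_e,\alpha_n-\alpha_0\rangle)\ge0 .$$

Terms with $I_{e,\infty}<\infty$ are bounded. Every term with $I_{e,\infty}=\infty$ and $\langle\psi_e,v\rangle\ne0$ tends to $-\infty$, so there is no such term. Only pieces with $I_{e,\infty}<\infty$ contribute to $L_n(\tilde\alpha)$, which is therefore bounded.

(ii) Let $O_1,O_2,\dots$ run through a countable base for the open set of targets, each member occurring infinitely often. Stage $l$ begins at some time $m\ge2$ and has two parts.

First *probe* until time $m^2$. That is, in the state of $e$, cycle through $k$ controls of $e$ whose regressors span $V_e$, and use idle controls elsewhere. Then *steer* toward $O_l$ by Lemma 4.1, until $\Pi\alpha_t\in\Pi O_l$ has held for more than half of all times so far. Since $\Pi O_l$ is open in $V_e$, each stage ends a.s.

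At the end $n=m^2$ of each late probing period, Lemma 2.1(i) and (3.1) give

$$D_n(\alpha,\alpha_0)\ge cn|\Pi(\alpha-\alpha_0)|^2\quad\text{for all }\alpha .$$

Lemma 2.1(ii) then gives (a).

Suppose (b) fails for $\alpha^*$. Then the compact set $\{\alpha\in A:\Pi\alpha=\Pi\alpha^*\}$ is covered by finitely many open sets, each visited with density zero. They also cover $\{\alpha\in A:\Pi\alpha\in\Pi O_l\}$ for some small $O_l\ni\alpha^*$. But that set is visited with upper density at least $\frac12$, a contradiction. ∎

When $V_e=R^d$, every target is itself a frequent limit point. The law just constructed depends on $\alpha_0$. A category argument, of the kind used by Freedman [20], removes this dependence.

**Corollary 4.1** Assume A1–A5 and $\rho\ge1$. There is a single control law under which (1.1) fails $P^{\alpha_0}$-a.s. for every $\alpha_0$ in a dense $G_\delta$ subset of the interior of $A$.

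*Proof* Projecting and normalizing the vector from Lemma 3.2 gives a unit $v\in V_e$ such that $\langle\phi,v\rangle$ has $k-1$ simple zeros in $e$ with independent regressors. Let $s(\beta)$ be half the distance from $\beta$ to the boundary of $A$. If an interior point $\beta$ is the true value, then $\beta+s(\beta)v$ is a target.

Let $\{\beta_l\}$ be dense in the interior. At stage $l$, probe as before, and then steer toward this target as though $\beta_l$ were true. Stop at a deterministic time $n_l$ so large that

$$P^{\beta_l}\{|\Pi(\alpha_{n_l}-\beta_l)|>s(\beta_l)/2\}>1-2^{-l}.$$

By continuity, the same event has $P^\alpha$-probability greater than $1-2^{-l}$ for $\alpha$ in an open ball $G_l$ about $\beta_l$, of radius less than $s(\beta_l)/4$.

The points lying in infinitely many $G_l$ form a dense $G_\delta$. Let $\alpha_0$ be one of them. For the corresponding $l$ we have $s(\beta_l)\ge s(\alpha_0)/2$. By the Borel–Cantelli lemma, a.s. $|\Pi(\alpha_{n_l}-\alpha_0)|\ge s(\alpha_0)/8$ infinitely often. So some limit point has $\Pi\tilde\alpha\ne\Pi\alpha_0$, and the probing periods give (a) as before. ∎

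## 5. DISCUSSION

The proof of (1.1) in [1] uses the assertion that a maximized likelihood ratio, being a positive submartingale, has a finite or infinite limit. This already fails for a fair coin, where $L_n(\alpha_n)$ is unbounded and returns to zero infinitely often. Theorem 4.2 shows that the conclusion cannot be rescued for general control laws. We have not decided whether it can be rescued for the laws $z_n=\xi(\alpha_n,x_n)$ with $\xi$ continuous. Our results do not contradict the theorems of [1] on randomized laws.

Assumption A4 cannot simply be omitted, because a wrong value has to be concealed in every state the chain visits. Take two states with $\phi=(1,z)$, $Z(1)=[0,1]$ and $Z(2)=[2,3]$. Here $\rho=1$, but $\|v\|_n^2\ge cn|v|^2$ eventually under every law. The proof of Lemma 3.1 then needs only $O((\ln N)^2)$ cells, so $L_n(\alpha_n)=O(\ln\ln n)$.

The exact constant without A4 remains open. So does the constant when a transition depends on several indices.

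## REFERENCES

[1] V. Borkar and P. Varaiya, "Identification and adaptive control of Markov chains," Memorandum UCB/ERL M79/69, Univ. of California, Berkeley, 1979.

[2] P. Mandl, "Estimation and control in Markov chains," Adv. Appl. Prob. 6, 40–60, 1974.

[3] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," Ann. Statist. 10, 154–166, 1982.

[4] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," Adv. Neural Inf. Proc. Syst. 24, 2011.

[5] J. Whitehouse, Z. S. Wu and A. Ramdas, "Time-uniform self-normalized concentration for vector-valued processes," arXiv:2310.09100.

[6] D. Janz, "Self-normalised Bennett inequalities for Hilbert-valued martingales," arXiv:2608.15874.

[7] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," Proc. Conf. Learning Theory, 2023.

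[8] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright, "Near-optimal inference in adaptive linear regression," arXiv:2107.02266.

[9] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628.

[10] J. Sternby, "On consistency for the method of least squares using martingale theory," IEEE Trans. Auto. Contr. 22, 346–352, 1977.

[11] P. R. Kumar, "Convergence of adaptive control schemes using least-squares parameter estimates," IEEE Trans. Auto. Contr. 35, 416–424, 1990.

[12] K. Nassiri-Toussi and W. Ren, "On the convergence of least squares estimates in white noise," IEEE Trans. Auto. Contr. 39, 364–368, 1994.

[13] D. J. Jin, "Singular equilibrium and selection of narratives," arXiv:2610.11615.

[14] M. Horstein, "Sequential transmission using noiseless feedback," IEEE Trans. Inform. Theory 9, 136–143, 1963.

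[15] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," IEEE Trans. Inform. Theory 57, 1186–1222, 2011.

[16] V. Vovk, A. Takemura and G. Shafer, "Defensive forecasting," Proc. AISTATS, 2005.

[17] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in Combinatorial Structures and Their Applications, New York: Gordon and Breach, 69–87, 1970.

[18] L. Lovász, "Flats in matroids and geometric graphs," in Combinatorial Surveys, London: Academic Press, 45–86, 1977.

[19] R. Rado, "A theorem on independence relations," Quart. J. Math. 13, 83–89, 1942.

[20] D. A. Freedman, "On the asymptotic behavior of Bayes estimates in the discrete case II," Ann. Math. Statist. 36, 454–456, 1965.
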